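\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Order-Optimal Latency of Ring NoCs near Saturation\\ under Priority Arbitration and Uniform Bursty Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many networks-on-chip (NoCs) let flits in transit pass before new injections. Existing models estimate the latency of this design, but they do not say how far it is from the best possible. We answer this question near saturation for a unidirectional ring with $N$ nodes, independent uniform destinations, geometric bursts of mean size $B$, and link load $1-\eps$. Fix $\gamma\in(0,1)$. For large $N$, small $\eps$ and $N\le\eps^{-(1-\gamma)}$, the least mean waiting time over all schedules is $\Theta(B\log N/\eps)$. The lower bound allows unlimited router buffers and knowledge of the future. The upper bound is attained by an online, centralized source regulator that keeps priority arbitration. In the same range, every priority ring that ignores destinations at injection, including the usual first-in first-out design, has mean waiting time $\Omega(B\log^{3/2}N/\eps)$.
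\end{abstract}

\section{Introduction}

Giving priority to in-network flits makes routers simple, since a flit that has entered a ring never waits again. All queuing is moved to the sources, where it grows with the load and with the burstiness of the traffic. Mandal et al.~\cite{source} model this delay with generalized geometric (GGeo) arrivals and a maximum entropy decomposition. They validate the model by simulation, and its errors are largest at the highest injection rates. Such models are meant for design space exploration. That task also needs a reference point: how small can the latency be near saturation, and does priority arbitration prevent a designer from reaching it?

This work determines that reference point, up to absolute constants, for heavily loaded unidirectional rings under uniform GGeo traffic. A single link with load $1-\eps$ and mean burst size $B$ causes a delay of order $B/\eps$. We show that $N$ such links in a ring cost exactly a further factor of order $\log N$. Our contributions, for large $N$ and small $\eps$, are the following:
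\begin{itemize}
\item A lower bound of order $(B/\eps)\log\min(N,1/\eps)$ for every schedule.
\item An online, centralized source regulator that attains this bound under priority arbitration when $N\le\eps^{-(1-\gamma)}$, for any fixed $\gamma\in(0,1)$.
\item Two limits on priority rings. The bound cannot be attained without using destinations. For fixed $B$, it cannot be attained online when $N\ge\eps^{-(1+\gamma)}$.
\end{itemize}

\section{Related Work}

Analytical models of priority-aware NoCs cover multiple traffic classes~\cite{classes}, bursty arrivals~\cite{source} and deflection routing~\cite{deflection}. They approximate the latency of a given arbiter and do not bound what other arbiters can achieve.

Stability of rings with spatial reuse is proved in~\cite{tg,storm}. The closest delay result that we know is due to Coffman, Kahale and Leighton~\cite{ckl}. For Bernoulli arrivals, geometric transit times and a fixed load, they show that the mean wait in the greedy priority ring stays bounded as $N\to\infty$. Hence that ring is within a load-dependent constant of optimal. Bradley~\cite{bradley} studies related Bernoulli rings. For single-hop switched networks in heavy traffic, Shah, Walton and Zhong~\cite{swz} obtain a backlog of order $1/\eps$ per capacity constraint. A ring has $N$ such constraints. In contrast, we find that the optimal factor is $\log N$, and that the greedy ring loses an unbounded factor near saturation.

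Our tools come from outside the NoC literature. The lower bounds adapt the multiscale constructions for planar matching by Ajtai, Koml\'os and Tusn\'ady~\cite{akt} and for up-right matching by Shor~\cite{shor86}; see also~\cite{ls}. For the latter we follow the form used by Braverman and Kuszmaul~\cite{bk}, who found a $\log^{3/2}$ factor in linear probing. The gap between our two orders parallels Shor's improvement on Best Fit in online bin packing~\cite{shor91}. Steering dyadic imbalances by their signs appears in~\cite{thinning,bf}. Controlling workloads first and then choosing queue contents that realize them is the approach of~\cite{hvm}. All versions needed here are proved below.

\section{Background and Overview}

\noindent\textbf{Network and traffic assumptions:}
The ring has $N\ge3$ nodes, numbered modulo $N$. Link $v$ leads from node $v$ to node $v+1$ and carries at most one flit per cycle. In each cycle, each node independently receives a burst with probability $\nu$. Burst sizes are independent and geometric on $\{1,2,\dots\}$ with mean $B=1/(1-p_b)$. This is GGeo traffic with rate $\lambda=\nu B$ and burst probability $p_b\in[0,1)$. Each flit independently chooses a uniform destination among the other nodes. The load of each link is $\lambda N/2=1-\eps$. We assume $0<\eps\le1/2$, so that $1/N\le\lambda\le2/N$.

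\noindent\textbf{Schedules:}
The ring starts empty. In each cycle, a \emph{schedule} decides which flits advance one hop; the others wait. It may be randomized, know the future, and buffer any number of flits anywhere. Its mean waiting time is
\[
W=\limsup_{t\to\infty}\frac{\E[\text{total waiting in the first $t$ cycles}]}{N\lambda t}.
\]
End-to-end latency adds the mean hop count $N/2$ to $W$. We use three restrictions.
\begin{itemize}
\item In a \emph{priority} schedule, flits wait only at their sources.
\item An \emph{online} schedule does not use future traffic.
\item A priority schedule is \emph{blind} if its decisions never depend on the destinations of flits that are not yet injected. It may use all arrival counts, including future ones.
\end{itemize}
Priority arbitration with first-in first-out (FIFO) injection queues is online and blind.

\noindent\textbf{Main results:}
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $N$, $B$ or $\eps$.

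\begin{theorem}\label{thm:lower}
If $\min(N,1/\eps)\ge C$, then every schedule has $W\ge c\,(B/\eps)\log\min(N,1/\eps)$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For each $\gamma\in(0,1)$ there is $\eps_0(\gamma)>0$ with the following property. If $\eps\le\eps_0(\gamma)$ and $N\le\eps^{-(1-\gamma)}$, then the online priority schedule of Algorithm~\ref{alg} has $W\le C\,(B/\eps)\log N$.
\end{theorem}

\begin{theorem}\label{thm:limits}
The bound $W\ge c\,(B/\eps)\log^{3/2}M$ holds whenever $M\ge C$, in each of these cases:
\begin{itemize}
\item[(a)] the schedule is a blind priority schedule and $M=\min(N,1/\eps)$;
\item[(b)] the schedule is an online priority schedule and $M=\min(\eps N/B,1/\eps)$.
\end{itemize}
\end{theorem}

For example, fix $B$, put $\eps=N^{-a}$, and let $N$ grow. If $a>1$, the best online priority schedule and the best unrestricted schedule both have $W=\Theta(\eps^{-1}\log N)$. If $0<a<1$, every online priority schedule has $W=\Omega(\eps^{-1}\log^{3/2}N)$. Thus the threshold exponent $1$ in Theorem~\ref{thm:upper} is sharp.

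The proofs rest on one observation. A slot can pass from flit to flit without gaps only if as many flits start at each node as end there. Random traffic violates this balance. Idle link cycles can move the imbalance along the ring, but only a fraction $\eps$ of all link cycles is idle. The remaining imbalance must be stored as waiting flits.

\section{Systematic Construction of the Regulator}\label{sec:upper}

In this section the assumptions of Theorem~\ref{thm:upper} hold, and $\eps_0(\gamma)$ is as small as needed. Time is divided into \emph{ticks} $1,2,\dots$ of $L=2N\lceil B\rceil$ cycles. Flits that arrive in odd cycles are red, and the others are blue. The two colors are independent. Each color has a controller that observes only that color and delays only the other one. A \emph{dummy} is a one-hop flit without payload, so injecting it just leaves a link idle. Table~\ref{tab} collects the notation.

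\begin{table}[t]
\caption{Notation for the regulator}\label{tab}
\centering
\begin{tabular}{@{}ll@{}}
\toprule
$\eta=N\eps$ & Scaled slack; $\eps\le\eta\le\eps^\gamma$\\
$b=\lambda L/2$ & Mean arrivals per node, color and tick; $B\le b\le4B$\\
$\beta=\eps L/4$ & Dummy budget per link, color and tick; $B\eta/2\le\beta\le B\eta$\\
$n=\lceil\eta^{-1/6}\rceil$ & Resolution used in Lemma~\ref{lem:lift}\\
$r(t,j)$ & Dummy rate on link $j$ in tick $t$\\
$F(t,v)$ & Accumulated imbalance at node $v$\\
$H_{uv}$, $\tau_{uv}$ & Target stock and holding time of flits from $u$ to $v$\\
\bottomrule
\end{tabular}
\end{table}

We use the following standard estimates, which are proved in Appendix A.

\begin{lemma}\label{lem:conc}
Give each flit a weight in $[-2,2]$ that is a deterministic function of its arrival cycle, source and destination. Let $Z$ be the total weight minus its mean, and let $\mu<\infty$ bound the mean total absolute weight. Let $Z_m$ be the partial sums of independent copies of $Z$. For $a,y>0$,
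\begin{align}
\Prob(|Z|>y)&\le2\exp\Big(-\frac{cy^2}{B(\mu+y)}\Big),\label{eq:bern}\\
\Prob\Big(\sup_m(|Z_m|-am)>y\Big)&\le2\exp\Big(-\frac{cy}{B}\min\Big(1,\frac a\mu\Big)\Big).\label{eq:drift}
\end{align}
\end{lemma}

\subsection{Balancing the ring with idle cycles}

Fix a color. Let $z(t,v)$ be the number of its flits arriving in tick $t$ with source $v$, minus the number with destination $v$. The controller chooses real dummy rates $r(t,j)$ and tracks
\begin{equation}\label{eq:F}
F(0,v)=0,\qquad F(t,v)=F(t-1,v)+z(t,v)+r(t,v)-r(t,v-1).
\end{equation}
The entries of $F(t)$ sum to zero.

Use the binary expansion of $N$ to split $\{1,\dots,N\}$ into groups $G_l=(a_{l-1},a_l]$, $1\le l\le k$, whose sizes are decreasing powers of two. Let $h_G$ be the sum of $F$ over a group $G$. Halve each group repeatedly. For each resulting interval $I$ with $|I|\ge2$, let $d_I$ be the sum of $F$ over its left half minus the sum over its right half. For $v\in G$, the Haar expansion reads
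\begin{equation}\label{eq:haar}
F(t,v)=\frac{h_G(t)}{|G|}+\sum_{I\ni v}\pm\frac{d_I(t)}{|I|}.
\end{equation}

The rates are set from coarse to fine. First put $r(t,N)=r(t,0)=\beta/2$ and
\begin{equation}\label{eq:anchor}
r(t,a_{l-1})=r(t,a_l)+\frac{\beta}{4k}\sgn h_{G_l}(t-1),\qquad l=k,\dots,2,
\end{equation}
where $\sgn0=0$. Next let $\delta=1/(2\sqrt{\log_2N})$. For an interval $I=(i,j]$, define $\bar r_I=(r(t,i)+r(t,j))/2$ and $s_I=\min(\bar r_I,\beta-\bar r_I)$, and put
\begin{equation}\label{eq:mid}
r\Big(t,\frac{i+j}2\Big)=\bar r_I-\delta s_I\sgn d_I(t-1).
\end{equation}
Each scale thus uses a fraction $\delta$ of the remaining margin $s_I$. This is much more than an equal share $1/\log N$. It is affordable because the signs at different scales tend to cancel.

\begin{lemma}\label{lem:balance}
All rates lie in $(0,\beta)$. For every $t$ and every $y\ge B/\eta$,
\[
\E\|F(t)\|_1\le\frac{CB\log N}{\eps},\qquad
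\Prob(\|F(t)\|_\infty>y)\le2Ne^{-\kappa\eta y/B},
\]
where $\kappa=\exp(-C\sqrt{\log(1/\eps)})$.
\end{lemma}

\begin{IEEEproof}
\emph{Margins.} The rates in \eqref{eq:anchor} lie in $[\beta/4,3\beta/4]$. The rate in \eqref{eq:mid} is at distance at least $(1-\delta)s_I$ from both $0$ and $\beta$. By induction, all rates lie in $(0,\beta)$ and
\begin{equation}\label{eq:crude}
s_I\ge(\beta/4)(1-\delta)^{\log_2N}.
\end{equation}

Each coordinate $h=d_I$, and each $h=h_{G_l}$ with $l\ge2$, obeys
\begin{equation}\label{eq:rec}
h(t)=h(t-1)+\zeta(t)-a(t)\sgn h(t-1).
\end{equation}
Here $\zeta(t)$ is the corresponding coordinate of $z(t)$. The drift $a(t)\le\beta$ equals $2\delta s_I$ in the first case and $\beta/(4k)$ in the second.

Hence $\bar r_I$ depends only on the noise in the group sums and in the strict ancestors of $I$. Exchange the two halves of $I$ in all sources and destinations, at all times. This preserves the law of the traffic and fixes $\bar r_I$. By \eqref{eq:rec}, it negates the whole trajectory of $d_I$. So $\sgn d_I(t-1)$ is symmetric given $\bar r_I$. The rate $r$ in \eqref{eq:mid} therefore satisfies
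\[
\E r^{-8}\le\tfrac12\big((1+\delta)^{-8}+(1-\delta)^{-8}\big)\E\bar r_I^{-8}
\le(1+C\delta^2)\max\big(\E r(t,i)^{-8},\E r(t,j)^{-8}\big).
\]
The same holds for $\beta-r$. There are at most $\log_2N$ levels, so
\begin{equation}\label{eq:neg}
\E s_I^{-8}\le C\beta^{-8}\qquad\text{for all $I$ and $t$.}
\end{equation}

\emph{One coordinate.} Suppose $h$ involves $p$ nodes, and put $\sigma=B\sqrt p$. Let $Z_m$ and $A_m$ be the sums of $\zeta$ and $a$ over the last $m$ ticks up to $t$. Going back to the last time at which $h$ was zero or had the opposite sign gives
\begin{equation}\label{eq:path}
|h(t)|\le2\beta+\max_{m\le t}(|Z_m|-A_m)^+.
\end{equation}
Let $a_*=\delta\beta$ for $h=d_I$, and $a_*=\beta/k$ for a group. By \eqref{eq:neg} and convexity, $\E A_m^{-8}\le C(ma_*)^{-8}$. By \eqref{eq:bern} and Doob's inequality, $Z_m^*=\max_{i\le m}|Z_i|$ has $L^{12}$ norm at most $C\sigma\sqrt m$.

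Put $m_0=\lceil\sigma^2/a_*^2\rceil$. The range $m\le m_0$ contributes at most $C\sigma^2m_0$ to the second moment of the maximum in \eqref{eq:path}. For $m=2^im_0\le t$, the range $(m,2m]$ contributes at most
\[
\E\big[(Z_{2m}^*)^6A_m^{-4}\big]\le\frac{C\sigma^6}{ma_*^4},
\]
by the Cauchy--Schwarz inequality. Summing over $i$ and using $a_*\le\beta\le\sigma$, we get $\E h(t)^2\le C\sigma^4/a_*^2$. That is,
\[
\E d_I^2\le C\Big(\frac{B|I|}{\delta\eta}\Big)^2,\qquad
\E|h_{G_l}|\le\frac{CB|G_l|k}{\eta}\quad(l\ge2).
\]

\emph{Summing the scales.} Since $h_{G_1}=-\sum_{l\ge2}h_{G_l}$, the group terms in \eqref{eq:haar} contribute at most $CBNk/\eta\le CB\log N/\eps$ to $\E\|F\|_1$. The Haar terms are orthogonal in $v$. They contribute at most
\[
\Big(N\sum_I\frac{\E d_I^2}{|I|}\Big)^{1/2}\le\frac{CBN\sqrt{\log N}}{\delta\eta}\le\frac{CB\log N}\eps.
\]

\emph{The tail bound.} Suppose $\|F(t)\|_\infty>y$. By \eqref{eq:haar} and $|G_1|>N/2$, one of the $N-1$ coordinates has $|h|>cpy/\log N$. This exceeds $4\beta$. By \eqref{eq:crude}, every drift is at least $\beta e^{-C\sqrt{\log N}}$. Apply \eqref{eq:drift} to \eqref{eq:path} with $\mu=CBp$, and use $N\le1/\eps$.
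\end{IEEEproof}

\subsection{Converting imbalance into held flits}

We next choose a stock of flits that absorbs a given imbalance. For a matrix $H=(H_{uv})_{u\ne v}$, let $\ell_j(H)$ be the sum of the entries whose route from $u$ to $v$ uses link $j$.

\begin{lemma}\label{lem:lift}
There is a map from zero-sum vectors $F$ to nonnegative matrices $H=H(F)$ such that:
\begin{itemize}
\item[(a)] $\sum_vH_{uv}-\sum_vH_{vu}=F_u$ for every $u$;
\item[(b)] $\sum_{u,v}H_{uv}\le2\|F\|_1$;
\item[(c)] $|H_{uv}(F)-H_{uv}(F')|\le C(n^2/N)\|F-F'\|_\infty$;
\item[(d)] $\min_j\ell_j(H)\le4(N/n)\|F\|_\infty$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $g=\max(1,\lfloor N/n\rfloor)\ge N/(2n)$. Split the ring into $\lfloor N/g\rfloor\ge2$ consecutive blocks $J_a$ with sizes in $[g,2g)$. Block indices are cyclic. We take $H=H^1+H^2$.

If $g=1$, put $H^1=0$ and $f=F$. Otherwise put
\[
H^1_{uv}=\frac{F_u^+}{|J_{a+1}|}+\frac{F_v^-}{|J_a|}\quad(u\in J_a,\ v\in J_{a+1}),
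\qquad f_a=\sum_{u\in J_{a-1}}F_u^+-\sum_{v\in J_{a+1}}F_v^-,
\]
with all other entries zero. In both cases, the net outflow of $H^1$ at $u\in J_a$ is $F_u-f_a/|J_a|$. Also $\sum f_a=0$ and $\|f\|_1\le\|F\|_1$.

Attach the height $V_a=f_1+\dots+f_a$ to the link leaving $J_a$. For $a\ne a'$, define
\[
M_{aa'}=\Big(\min_{i\in[a,a')}V_i-\max(V_{a-1},V_{a'})\Big)^+.
\]
This is the measure of the levels $y$ at which the cyclic interval $[a,a')$ is a component of $\{i:V_i>y\}$. Hence $M$ has row sums $f_a^+$ and column sums $f_a^-$. It puts no load on a link of minimum height. Set $H^2_{uv}=M_{aa'}/(|J_a||J_{a'}|)$ for $u\in J_a$ and $v\in J_{a'}$, and zero within blocks.

Claims (a) and (b) follow. A link of minimum height carries load only from $H^1$, which gives (d). Finally, replacing $F$ by $F'$ changes each $H^1_{uv}$ by at most $2\|F-F'\|_\infty/g$, and each height by at most $N\|F-F'\|_\infty$. This gives (c).
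\end{IEEEproof}

The controller converts this stock into holding times, measured in ticks, and release fronts:
\begin{equation}\label{eq:front}
\tau_{uv}(t)=\frac{N-1}{b}H_{uv}(F(t)),\qquad
\phi_{uv}(t)=\max_{0\le s\le t}\lfloor s-\tau_{uv}(s)\rfloor.
\end{equation}

\subsection{The regulation algorithm}

Algorithm~\ref{alg} combines the two steps. An arriving flit is \emph{held} at its source until it is \emph{released} into an ordinary FIFO injection queue. Dummies also count as released when they join a queue. ``Released by tick $t$'' includes the releases at the end of that tick. Since $0\le\phi_{uv}(t)\le t$, the algorithm is online. Every link carries a real flit or a dummy in every cycle.

\begin{algorithm}[t]
\caption{Source regulator for a priority ring}\label{alg}
\For{the end of each tick $t$ and each color}{
Compute $r(t)$, $F(t)$ and $\phi(t)$ from \eqref{eq:anchor}, \eqref{eq:mid}, \eqref{eq:F} and \eqref{eq:front}\;
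For all $u,v$, release the held flits of the \emph{other} color from $u$ to $v$ that arrived by tick $\phi_{uv}(t)$\;
At each node $v$, release dummies until this controller has released $\lfloor\sum_{s\le t}r(s,v)\rfloor$ of them\;
}
\For{each cycle}{
Remove the flits that have reached their destinations\;
If some node has a free slot and an empty queue, add a \emph{lap}: release one dummy at every node\;
Each node with a free slot injects the head of its queue, and all slots advance\;
}
\end{algorithm}

\subsection{Regularity of the released traffic}

For a set $S$ of nodes, write $\sigma(S)=\min(|S|,|S^c|)$. For integers $t\ge0$ and $T\ge T_*:=\lceil1/\eta\rceil$, call $(t,T)$ \emph{regular} if the following hold, with suitable absolute constants $c_0$ and $C_0$.
\begin{itemize}
\item[(R1)] Both controllers have $\|F(t)\|_\infty\le nBT$.
\item[(R2)] Among all real flits and dummies released by tick $t$, the numbers that start and that end at any node differ by at most $C_0BT/n$.
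\item[(R3)] The total hop count of the flits held after tick $t$ is within $C_0BTN^2$ of $\sum_j\ell_j(H(F(t)))$, summed over both controllers.
\item[(R4)] Among the real flits released in ticks $(t-T,t]$, at most $C_0BT$ start at any node. If $t\ge T$, then for every $S$ at least $c_0BT\sigma(S)$ of them go from $S^c$ to $S$.
\end{itemize}

\begin{lemma}\label{lem:regular}
The pair $(t,T)$ fails to be regular with probability at most $\exp(-\eps^{-\gamma/7}\eta T)$.
\end{lemma}

\begin{IEEEproof}
Fix a controller. By Lemma~\ref{lem:balance}, it violates (R1) with probability at most $2Ne^{-\kappa n\eta T}$. By \eqref{eq:F} and Lemma~\ref{lem:lift}(c),
\[
|\tau_{uv}(t)-\tau_{uv}(s)|\le\frac{Cn^2}B\Big(\beta(t-s)+\max_w\Big|\sum_{s<i\le t}z(i,w)\Big|\Big).
\]
Here $Cn^2\beta/B\le1/8$. Apply \eqref{eq:drift} with $\mu=CB$, $a=cB/n^2$ and $y=cBT/n^3$. Except with probability $2Ne^{-cT/n^5}$, we obtain
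\begin{equation}\label{eq:smooth}
|\tau_{uv}(t)-\tau_{uv}(s)|\le(t-s)/4+T/n\qquad\text{for all $u,v$ and $0\le s\le t$.}
\end{equation}
Assume (R1) and \eqref{eq:smooth}. If $t\ge T$, assume \eqref{eq:smooth} at time $t-T$ as well. Then
\[
\tau_{uv}(t)\le Cn^3T,\qquad \tau_{uv}(t)-T/n\le t-\phi_{uv}(t)\le\tau_{uv}(t)+1.
\]
For $t\ge T$ we also have $T/2\le\phi_{uv}(t)-\phi_{uv}(t-T)\le2T$.

Condition on the color that this controller observes. The fronts become deterministic, and the other color keeps its law. So \eqref{eq:bern} applies to the flits that it holds or releases.

The number of held flits with source $u$ has mean $\sum_vH_{uv}+O(BT/n)$, which is at most $CBn^3T$. It deviates by more than $BT/n$ with probability at most $2e^{-cT/n^5}$. The same holds for destination $u$. By Lemma~\ref{lem:lift}(a), the held flits have net outflow $F(t,u)+O(BT/n)$ at $u$. All arrivals and dummies together have net outflow equal to the sum of the two values $F(t,u)$, up to a rounding error of at most $2$; laps contribute nothing. Subtracting the held flits gives (R2). Weighting each held flit by its hop count divided by $N$ gives (R3) in the same way.

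For (R4), the mean number released at a node is at most $2bT$. If $t\ge T$, the mean number released from $S^c$ to $S$ is at least $bT\sigma(S)/4$. The failure probabilities are at most $2e^{-cT}$ and $2e^{-cT\sigma(S)}$. At most $2N^i$ sets have $\sigma(S)=i$, and $T\ge\eps^{-\gamma}$ is much larger than $\log N$. So a union bound applies.

Since $n^6\le C/\eta$, the total failure probability is at most $CNe^{-c\kappa n\eta T}$. The lemma follows from $n\ge\eps^{-\gamma/6}$, $N\le1/\eps$ and $\eta T\ge1$.
\end{IEEEproof}

For a tick $k\ge0$, let $T_k$ be the least integer at least $T_*$ such that $(k-mT,T)$ is regular for all $T\ge T_k$ and all integers $0\le m\le\min(\eps^{-2},k/T)$. Summing Lemma~\ref{lem:regular} gives
\begin{equation}\label{eq:Tk}
\Prob(T_k>T)\le\exp(-\eps^{-\gamma/8}\eta T)\qquad\text{for integers }T\ge T_*.
\end{equation}
The next lemma shows that, under regular traffic, one queue cannot run far ahead of the others.

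\begin{lemma}\label{lem:fifo}
Suppose that at some moment after tick $k$, some node has injected everything released to it by tick $k$. Then at most $CBNT_k\log N$ real flits released by tick $k$ are still uninjected. All uninjected real flits and dummies released by tick $k$ need at most $CBN^2T_k\log N$ hops in total.
\end{lemma}

\begin{IEEEproof}
Put $T=T_k$ and $k_m=k-mT$. Let $S_m$ be the set of nodes that have injected everything released by tick $k_m$. These sets increase with $m$. The set $S_0$ is nonempty, and $S_m$ contains all nodes once $k_m\le0$.

Fix $m$ with $S=S_m$ not the whole ring, and write $\sigma=\sigma(S)$. A node injects once in the first cycle, and later only when a flit exits there. So the injected flits have net outflow at most $|S|$ from $S$. Compare them with the flits released by tick $k_m$, whose net outflow from $S$ is at least $-C_0BT\sigma/n$ by (R2).

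Call a flit \emph{late} if it was released by tick $k_m$ but is not yet injected. Late flits start in $S^c$. By FIFO order, injected flits that were released after tick $k_m$ start in $S$. Removing the former and adding the latter can only increase the net outflow. Hence
\begin{equation}\label{eq:late}
\#\{\text{late flits from $S^c$ to $S$}\}\le|S|+C_0BT\sigma/n.
\end{equation}

Let $l=\lceil|S|/\sigma\rceil$ and $\Delta=|S_{m+l}\setminus S|$, and suppose $k_{m+l}\ge0$. Every flit released in $(k_{m+l},k_m]$ at a node outside $S_{m+l}$ is late. Applying (R4) to these $l$ windows and using \eqref{eq:late}, we get
\[
lBT(c_0\sigma-C_0\Delta)\le l\sigma+C_0BT\sigma/n.
\]
Since $T$ and $n$ are large, $\Delta\ge c\sigma$.

Call the passage from $m$ to $m+l$ a phase, and start at $m=0$. The sets grow geometrically until they exceed half the ring, and then their complements shrink geometrically. So there are $O(\log N)$ phases. Each has $l|S^c|\le N$. Thus the argument uses only $O(N\log N)\le\eps^{-2}$ windows, and $\sum_m|S_m^c|\le CN\log N$.

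An uninjected flit released in $(k_{m+1},k_m]$ starts in $S_m^c$. In one window a node releases at most $C_0BT$ real flits, each needing fewer than $N$ hops. It releases at most $CBNT$ dummies, because at most one lap is added per cycle. Both claims follow.
\end{IEEEproof}

\subsection{Mean waiting time}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Write $W_0=B\log N/\eps$, and consider the moment just after tick $t\ge1$. We bound the held flits, then the released work, and then the queued flits.

\emph{Held flits.} Given its own color, a controller holds on average at most $\sum H_{uv}+bN$ flits, because $t-\phi_{uv}(t)\le\tau_{uv}(t)+1$. By Lemmas~\ref{lem:balance} and~\ref{lem:lift}(b), the mean number held is at most $CW_0$.

\emph{Released work.} Measure work in units of $N$ hops, so that the ring completes one unit per cycle. Let $w(t)$ be the unfinished released work. Let $\Lambda(t)$ be the work released by tick $t$, excluding laps.

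Suppose the last lap was added in tick $k+1\le t$; there is always one in tick $1$. Some queue was empty at that moment, so Lemma~\ref{lem:fifo} applies. The flits in transit and the laps of that tick account for at most $N+L$ further units. Therefore
\begin{equation}\label{eq:w}
w(t)\le CBNT_k\log N+\Lambda(t)-\Lambda(k)-L(t-k).
\end{equation}

For one color, let $U_j(t)$ be the number of its flits that arrived by tick $t$ and need link $j$, plus $\sum_{s\le t}r(s,j)$. Then $U_j(t)-U_{j-1}(t)=F(t,j)$. By Lemma~\ref{lem:lift}(a), the difference $U_j(t)-\ell_j(H(F(t)))$ does not depend on $j$. By (R3), its sum over the colors is within $CBNT_t$ of $\Lambda(t)$. The same is true at time $k$. For each color, evaluate both differences on the link given by Lemma~\ref{lem:lift}(d) at time $k$. With (R1), this yields
\[
\Lambda(t)-\Lambda(k)\le\sum_{\text{colors}}\max_j\big(U_j(t)-U_j(k)\big)+CBN(T_t+T_k).
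\]

In one tick, the mean real load of a color plus its dummy rate is at most $L/2-\beta$. Let $Z_j(k,t)$ be its centered real load on link $j$ during $(k,t]$. For a large absolute constant $C_1$, define
\[
\Xi=\max_{0\le k\le t}\big(C_1BNT_k\log N-\beta(t-k)\big).
\]
Then \eqref{eq:w} gives
\[
w(t)\le2\,\Xi+\sum_{\text{colors}}\max_{j,k}\big(Z_j(k,t)-\beta(t-k)/2\big).
\]
By \eqref{eq:drift} with $\mu=L$, each of the last maxima exceeds $y$ with probability at most $2Ne^{-c\eps y/B}$. Its mean is thus at most $CW_0$. Moreover,
\[
\E\,\Xi\le C_1BNT_*\log N+\sum_{i=0}^t\E\big(C_1BN(T_{t-i}-T_*)\log N-\beta i\big)^+.
\]
The first term is at most $CW_0$. By \eqref{eq:Tk}, the sum is at most $B\eps^{-C}\exp(-\eps^{-\gamma/8})\le B$. Hence $\E\,\Xi$ and $\E w(t)$ are at most $CW_0$.

\emph{Queued flits.} Now let $k\le t$ be the largest tick such that some node has injected everything released to it by tick $k$. No flit released in $(k+1,t]$ has been injected.

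Suppose $T=t-k-1\ge T_t$. Apply (R4) to the $N$ arcs of $\lfloor N/2\rfloor$ nodes. A flit with $d$ hops enters at most $d$ of these arcs, so $w(t)\ge cBNT$. In every case, therefore, $BN(t-k)\le C(w(t)+BNT_t)$.

By (R4), at most $C_0BN\max(T_t,t-k)$ real flits were released after tick $k$. By Lemma~\ref{lem:fifo}, at most $\Xi+\beta(t-k)$ older ones are uninjected. The queues thus contain at most $C(w(t)+\Xi)$ real flits.

During the next tick, on average $2bN\le CW_0$ more flits arrive. So the mean number of waiting flits is at most $CW_0$ in every cycle. Dividing by $N\lambda\ge1$ proves the theorem.
\end{IEEEproof}

\section{Evaluation against Other Schedules}

We now prove the lower bounds, assuming $W<\infty$. Let the \emph{site} $(x,j)$ denote node $j\bmod N$ in cycle $x+j$. A moving flit increases $j$, and a waiting flit increases $x$. At a site, let $A$, $D$ and $Q$ count the arriving, delivered and waiting flits. Let $I$ indicate that the outgoing link is idle. With backward differences, conservation of flits reads
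\begin{equation}\label{eq:cons}
A-D=\nabla_xQ-\nabla_jI.
\end{equation}

We place the origin independently at a uniform node and a uniform cycle in $[3N,t]$. We then let $t\to\infty$ along a sequence on which the mean backlog is bounded, and omit terms that vanish in this limit. At each fixed site, $\E Q\le\lambda W$, $\E I=\eps$ and $\E D\le\lambda$. Deliveries of flits with at most $d$ hops have mean at most $\lambda d/(N-1)$.

Let $\mathcal A$ be the $\sigma$-field generated by the origin and all arrival counts. For any field $f$, write $\bar f(x,j)=\frac1{N-1}\sum_{k=1}^{N-1}f(x,j-k)$. Since $\operatorname{Var}A\le2\lambda B$, Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\max_{x\le X}\Big|\sum_{i=1}^x(\bar A(i,j)-\lambda)\Big|\le\frac{C\sqrt{BX}}N.
\end{equation}

We test \eqref{eq:cons} on a box $\{1,\dots,X\}\times\{1,\dots,Y\}$ with $Y\le N$. Its sites are physically distinct, so their arrival counts are independent. A \emph{staircase} is a subset $\{(x,j):1\le j\le j_x\}$ of the box with $j_x$ nondecreasing. The next two lemmas are proved in Appendices B and C.

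\begin{lemma}\label{lem:akt}
Suppose $\ell\ge1$, $2^\ell$ divides $X$ and $Y$, and $\nu XY\ge4^\ell$. There is a function $\varphi$ on $\mathbb Z^2$, supported in the box and determined by its arrival counts, such that $|\nabla_x\varphi|\le2/X$, $|\nabla_j\varphi|\le2/Y$, and $\E\sum\varphi\,(A-\lambda)\ge cB\sqrt{\nu XY\ell}$.
\end{lemma}

\begin{lemma}\label{lem:stair}
Suppose $m=\min(X,Y,\nu XY)\ge C$. There is a staircase $R$, determined by the arrival counts in the box, such that $\E\sum_R(A-\lambda)\ge cB\sqrt{\nu XY}\log^{3/4}m$.
\end{lemma}

\subsection{Schedules with buffers and knowledge of the future}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $D^0$ count the flits that would be delivered at a site if they never waited. Then $\E[D^0\mid\mathcal A]=\bar A$. Let $P$ count the flits addressed to the node that are due by this cycle in that sense, but are undelivered. Then $D^0-D=\nabla_xP$. Each cycle for which a flit is counted in $P$ corresponds to a distinct earlier cycle of waiting, so $\E P\le\lambda W$. By \eqref{eq:cons},
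\[
A-D^0=\nabla_x(Q-P)-\nabla_jI.
\]
Multiply by the function $\varphi$ of Lemma~\ref{lem:akt} and sum by parts. This gives $\E\sum\varphi(A-\bar A)\le C(\lambda YW+\eps X)$. Each row of $\varphi$ has total variation at most $4$, so \eqref{eq:doob} gives $\E\sum\varphi(\bar A-\lambda)\le C\sqrt{BX}$. For $N/2\le Y\le N$ we conclude that
\begin{equation}\label{eq:test}
c\sqrt{BX\ell}\le C\big(W+\eps X+\sqrt{BX}\big).
\end{equation}

Take $\ell=\lfloor\frac14\log_2\min(N,1/\eps)\rfloor$. Choose multiples $X,Y$ of $2^\ell$ with $Y\in[N/2,N]$ and $X$ within a factor two of $c_1B\ell/\eps^2$. For a small constant $c_1$, the term $C\eps X$ is at most a third of the left side of \eqref{eq:test}. For large $\ell$, so is the term $C\sqrt{BX}$, and the hypotheses of Lemma~\ref{lem:akt} hold. Hence $W\ge cB\ell/\eps$.
\end{IEEEproof}

\subsection{Priority rings that ignore destinations}

Sum \eqref{eq:cons} over the staircase of Lemma~\ref{lem:stair}. Since $Q$ and $I$ are nonnegative, the result is at most $\sum_jQ(X,j)+\sum_xI(x,0)$. Therefore
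\begin{equation}\label{eq:stair}
cB\sqrt{\nu XY}\log^{3/4}m\le\lambda YW+\eps X+\E\sum_R(D-\lambda).
\end{equation}
Both parts of Theorem~\ref{thm:limits} follow by bounding the last term.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limits}(a)]
Take $Y=N$ and $q=\E[Q\mid\mathcal A]$. In a priority schedule, the number injected at a site is $A-\nabla_xQ$. In a blind one, the hop count of an injected flit is uniform, given $\mathcal A$ and the injection. Hence $\E[D\mid\mathcal A]=\bar A-\nabla_x\bar q$. Each row of $R$ is an interval ending at $X$. By \eqref{eq:doob},
\[
\E\sum_R(D-\lambda)\le C\sqrt{BX}+\sum_{j=1}^N\E\max_{0\le x\le X}\bar q(x,j).
\]

Let $\omega_k=1-k/(N-1)$ be the probability that a flit has more than $k$ hops. Put $v(x,j)=\sum_{k=0}^{N-1}\omega_kq(x,j-k)$. The conditional occupancy of a link is at most one, and $\lambda\sum\omega_k=1-\eps$. Thus
\[
\nabla_xv(x,j)\ge\sum_k\omega_k\big(A(x,j-k)-\lambda\big)-\eps.
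\]
We have $\E v(X,j)\le W$. Summing the last inequality up to $X$ and using Doob's inequality gives $\E\max_xv(x,j)\le W+\eps X+C\sqrt{BX}$. Also, $\omega_k\ge1/2$ for $k<\lceil N/2\rceil$, so
\[
\bar q(x,j)\le\frac CN\big(v(x,j)+v(x,j-\lceil N/2\rceil)\big).
\]
Now \eqref{eq:stair} becomes $c\sqrt{BX}\log^{3/4}m\le C(W+\eps X+\sqrt{BX})$. Take $X=\lceil c_1B\eps^{-2}\log^{3/2}M\rceil$ with $c_1$ small. For large $M$ we have $m\ge M$, and the last two terms are absorbed as in \eqref{eq:test}.
\end{IEEEproof}

\subsection{Online schedules on long priority rings}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limits}(b)]
A flit with more than $X+Y$ hops that is delivered in the box was injected before the first cycle of the box. Its delivery site was fixed at that time. Given the origin, such deliveries are therefore independent of $R$. The law of $R$ does not depend on the origin. So their mean number in $R$ is at most $\lambda\E|R|$. Counting all shorter flits delivered in the box gives
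\begin{equation}\label{eq:short}
\E\sum_R(D-\lambda)\le\lambda XY\,\frac{X+Y}{N-1}.
\end{equation}

Take $X=\lceil c_1BM^{1/4}\eps^{-1}\log^{3/4}M\rceil$ and $Y=\lceil M^{1/2}/(\nu X)\rceil$. Recall that $\eps\le1/M$ and $B/\eps\le N/M$. For fixed $c_1$ and large $M$, both $X$ and $Y$ lie in $[M,NM^{-2/3}]$, and $M^{1/2}\le\nu XY\le2M^{1/2}$. Hence $m\ge M^{1/2}$, and the right side of \eqref{eq:short} is at most $B$.

For small $c_1$, \eqref{eq:stair} now gives $\lambda YW\ge cBM^{1/4}\log^{3/4}M$. On the other hand,
\[
\lambda Y\le\frac{2BM^{1/2}}X\le\frac{C\eps M^{1/4}}{\log^{3/4}M}.
\]
Dividing proves the claim.
\end{IEEEproof}

\section{Conclusion}

We determined the optimal order $B\log N/\eps$ of the mean waiting time in a large unidirectional ring under uniform GGeo traffic, for small $\eps$ and $N\le\eps^{-(1-\gamma)}$. In this range, priority arbitration costs only a constant factor, while injection that ignores destinations costs at least a factor of order $\sqrt{\log N}$. The results are asymptotic, and the regulator uses global state. We have not determined the unrestricted optimum on longer rings, and we do not treat meshes or distributed regulators.

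\section*{Appendix A}

\noindent\textbf{Moment bounds for GGeo traffic:}
The geometric burst law gives $\E[A^2e^{A/(4B)}]\le C\lambda B$. Consider the flits arriving at one node in one cycle. Let $\xi$ be their total weight and $\mu'$ their mean total absolute weight. Since $|\xi|\le2A$ and destinations are independent of $A$, we have $\E[\xi^2e^{|\xi|/(8B)}]\le CB\mu'$. Now use $e^x\le1+x+x^2e^{|x|}$ and independence over nodes and cycles. This gives
\[
\log\E e^{\theta Z/B}\le C\theta^2\mu/B\qquad(|\theta|\le1/8).
\]
Markov's inequality yields \eqref{eq:bern}. For $\theta=c\min(1,a/\mu)$, both processes $\exp(\theta(\pm Z_m-am)/B)$ are supermartingales. Their maximal inequality yields \eqref{eq:drift}. This proves Lemma~\ref{lem:conc}.

We also need a lower bound. We have $\operatorname{Var}A=\lambda(2B-1-\lambda)\in[\nu B^2/3,\,2\nu B^2]$ and $\E(A-\lambda)^4\le C\nu B^4$. Let $Z$ be a sum of $\pm(A-\lambda)$ over $p$ distinct sites, where $\nu p\ge1$. Then $\E Z^4\le C(\E Z^2)^2$. H\"older's inequality gives
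\begin{equation}\label{eq:anti}
\E|Z|\ge c\,(\E Z^2)^{1/2}\ge cB\sqrt{\nu p}.
\end{equation}

\section*{Appendix B}

\noindent\textbf{Proof of Lemma~\ref{lem:akt}:}
Place site $(x,j)$ at $((x-\frac12)/X,(j-\frac12)/Y)$ in the unit square. Let $\psi(u,y)=\sin^3(2\pi u)\sin^2(\pi y)$ on this square, and zero outside. Its gradient is Lipschitz. For a dyadic square $J$ of side $2^{-l}$, $0\le l<\ell$, let $\psi_J$ be $\psi$ rescaled to $J$ and multiplied by $2^{-l}$. Let $\Delta_J$ be the number of arrivals in the left half of $J$ minus the number in its right half.

Put $\delta=c_2/\sqrt\ell$, with $c_2$ small. Starting from $\varphi_0=0$, define
\[
\varphi_{l+1}=\varphi_l+\delta\sum_{J\text{ active at level }l}(\sgn\Delta_J)\,\psi_J.
\]
A level-$l$ square is active if all its ancestors are active and $|\nabla\varphi_l|\le1$ at its center. On such a square, $\nabla\varphi_l$ varies by at most $C\delta\sum_{i<l}2^{i-l}\le C\delta$. Each step changes the gradient by at most $C\delta$. So $\varphi=\varphi_\ell$ is $2$-Lipschitz, which gives the bounds on its differences.

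Let $\mathcal F_l$ be generated by the arrival totals of the level-$l$ squares. Activity at level $l$ is $\mathcal F_l$-measurable, and $\Delta_J$ is symmetric given $\mathcal F_l$. At any fixed point, $\nabla\varphi_l$ is therefore a martingale with increments at most $C\delta$. If $J$ is inactive, this martingale has exceeded $1/2$ in norm at the center of $J$. By Doob's inequality, this has probability at most $C\ell\delta^2=Cc_2^2$. For small $c_2$, \eqref{eq:anti} and the Cauchy--Schwarz inequality give
\[
\E\big[|\Delta_J|\,\mathbf 1_{J\text{ active}}\big]\ge c\,2^{-l}B\sqrt{\nu XY}.
\]

Given $\mathcal F_{l+1}$, the sites in each quarter of $J$ are exchangeable. By the symmetries of $\psi$, the conditional mean of $\sum\psi_J(A-\lambda)$ is $\Delta_J$ times the average of $\psi_J$ over the sites in the left half. That average is at least $c2^{-l}$. Hence each of the $4^l$ squares contributes at least $c\delta4^{-l}B\sqrt{\nu XY}$ to $\E\sum\varphi(A-\lambda)$. Summing over the $\ell$ levels proves the lemma.

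\section*{Appendix C}

\noindent\textbf{Proof of Lemma~\ref{lem:stair}:}
Use the same embedding in the unit square. Put $\ell=\lfloor\frac14\log_4m\rfloor$, $\delta=1/(4\sqrt\ell)$ and $w_l=4^{-l}$. We construct functions $f_l$ on $[0,1]$, starting from $f_0(u)=u$. Each $f_l$ is affine on the $4$-adic intervals $J$ of length $w_l$.

For $l<\ell$, call $J$ active if $|f_l'-1|\le1/2$ on it. Its \emph{core} consists of the sites $(u,y)$ with $u$ in the middle half of $J$ and $|y-f_l(u)|<\delta w_l/20$. Let $Z_J$ be the sum of $A-\lambda$ over the core. Put $\theta_J=1$ if $Z_J>0$, and $\theta_J=-1$ otherwise. On an active interval, set
\[
f_{l+1}(u)=f_l(u)+\delta\theta_J\operatorname{dist}(u,\partial J).
\]
Elsewhere set $f_{l+1}=f_l$. All slopes stay in $[1/4,7/4]$, and the endpoints stay fixed. So the sites below $f_\ell$ form a staircase $R$, and the regions defining the cores lie inside the unit square.

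The increments $f_{l+1}'-f_l'$ are orthogonal in $L^2[0,1]$. Hence $\int(f_l'-1)^2\le\ell\delta^2=1/16$. At least three quarters of the intervals at each level are therefore active. For large $m$, each core contains at least $\delta w_l^2XY/80\ge1/\nu$ sites.

Let $u$ lie in the middle half of an active level-$l$ interval $J$. For every $i>l$,
\[
\theta_J\big(f_i(u)-f_l(u)\big)\ge\frac{\delta w_l}4-\sum_{k>l}\frac{\delta w_k}2=\frac{\delta w_l}{12}.
\]
Later cores have half-height at most $\delta w_l/80$, and $\frac1{12}-\frac1{80}>\frac1{20}$. So all cores are disjoint. The core of $J$ lies inside $R$ if $\theta_J=1$, and outside $R$ otherwise.

Each core is thus chosen before its sites are examined. Sites that are never examined contribute zero in expectation. By \eqref{eq:anti},
\[
\E\sum_R(A-\lambda)=\E\sum_{J\text{ active}}Z_J^+
\ge\sum_{l<\ell}\frac{c}{w_l}\,B\sqrt{\nu XY\delta w_l^2}
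\ge cB\sqrt{\nu XY}\,\ell^{3/4}.
\]
This proves the lemma.

\end{document}
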